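# On the One-Sided Reliability of Minimax Layers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimax layer built from $N$ independent observations and $q$ regressors mispredicts with a probability whose distribution is the same for every data density. We ask how this probability is divided between outputs above the layer and outputs below it. We consider continuous regressors that include the constant and are linearly independent on sets of positive measure. The answer depends on one integer $\gamma$, the least number of nodes of a positive quadrature rule for the regressors. With $\kappa=q+1-\gamma$ and $N\ge2\kappa$, each one-sided risk lies stochastically between $\mathrm{Beta}(\gamma,N+1-\gamma)$ and $\mathrm{Beta}(\kappa,N+1-\kappa)$. Both bounds are attained up to an error exponentially small in $N$. The one-sided risks have a universal distribution if and only if $\gamma=\kappa$, and they are then jointly Dirichlet. For $C^1$ regressors that separate the points of a connected domain, this happens exactly for Chebyshev systems of odd dimension in one variable. We also compute $\gamma$ for polynomials of any total degree in any number of variables.

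*Key words:* Interval prediction, Minimax regression, Scenario approach, Chebyshev systems, Gaussian quadrature

## 1 Introduction

An Interval Predictor Model assigns to an input $x$ an interval that is meant to contain the output $y$ [2]. The *minimax layer* is the predictor obtained by fitting a combination of $q$ regressors in the maximum norm and enclosing the data in the thinnest band around the fit. We work in the usual framework.

**Assumption 1** *The observations $z_t=(x_t,y_t)$, $t=1,2,\dots$, are independent, with a common unknown distribution $\mathbb P$.*

Garatti, Campi and Carè [1] proved that, when $\mathbb P$ has a density, the probability $V$ of misprediction of the layer has distribution $\mathrm{Beta}(q+1,N-q)$. Neither $\mathbb P$ nor the form of the regressors matters, and they call this property *universal reliability*.

A layer can fail in two ways, so that $V=V^++V^-$, where $V^+$ and $V^-$ are the probabilities that the next output falls above and below it. A user who predicts a load or a water level may care about $V^+$ alone. Does universality extend to each side, and if not, what can be guaranteed?

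### 1.1 The result of this paper

The result of [1] yields only the bound $V^+\le V$. There is no obvious way to improve it, because the upper boundary depends on all the $q+1$ observations that touch the layer, including those on the lower boundary. Nor is there any symmetry to exploit, since the noise may be skewed and the model may be wrong.

We show that the form of the regressors, which is irrelevant to $V$, determines what can be said about $V^+$. Under the conditions of Section 2, it enters through an integer $\gamma\le(q+1)/2$, which we call the *Gauss number*.

- For $N\ge2(q+1-\gamma)$, the risk $V^+$ lies stochastically between the Beta distributions with first parameters $\gamma$ and $q+1-\gamma$. Neither parameter can be improved (Theorem 1).
- The distribution of $V^+$ is universal if and only if $\gamma=(q+1)/2$. In that case $(V^+,V^-)$ is exactly Dirichlet for every $N\ge q+1$ (Theorem 2).
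- Among $C^1$ regressors that separate the points of a connected domain, the universal case consists precisely of the univariate Chebyshev systems with $q$ odd (Theorem 3).

Thus a fitted parabola has universal one-sided reliability, while a fitted line, cubic or plane does not.

### 1.2 Discussion on related literature

For a constant model, the Dirichlet law is Wilks' theorem on the sample extremes [3]. The scenario approach gives exact laws for the total risk of fully supported problems [4], and for the risks of the ordered costs of a min-max problem [5]. For layers, these costs are the *absolute* residuals, which do not distinguish the two sides. The recent exact laws and sharp bounds of Calafiore [6,7] also concern the total risk.

Individual risks of several constraints are studied in [8,9]. There, each constraint has its own independent data set, whereas each observation in a layer enforces both constraints. Tail-specific split conformal intervals [10] control the mean risk of each side by setting calibration data aside. To our knowledge, no exact law, sharp bound or criterion of universality was available for one side of a minimax layer.

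Several of our tools come from elsewhere. Lemma 4 is a two-variable form of the support-set counting in [4,11,12], and Proposition 2 is a signed counterpart of the result in [5]. Our lower bound uses a set-pair theorem of Alon [13] in a finite population whose size then tends to infinity; such a limit is also used in [7]. The cubature in Proposition 1 is due to Berens, Schmid and Xu [14]. For atoms of moment cones see [15], and for Chebyshev systems see [16]. Theorem 3 is reminiscent of Mairhuber's theorem [17], and its proof adapts the arguments behind Terracini's lemma and the trisecant lemma.

### 1.3 Structure of the paper

Section 2 defines the one-sided risks and the Gauss number. Section 3 presents the results and an example, and Section 4 concludes. The proofs are in Appendix A.

## 2 Minimax layers and one-sided risks

Let $X\subseteq\mathbb R^p$ be open and nonempty, let $f=[f_1\ \cdots\ f_q]^T:X\to\mathbb R^q$, and put $d=q+1$. The residual of $z=(x,y)$ is $r_\theta(z)=y-f(x)^T\theta$. Two conditions are in force throughout.

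**Condition 1** *$\mathbb P$ has a density and is concentrated on $X\times\mathbb R$. Such a $\mathbb P$ is called admissible.*

**Condition 2** *$f$ is continuous, $f_1\equiv1$, and for every $\theta\ne0$ the function $f^T\theta$ vanishes only on a set of Lebesgue measure zero.*

For $N\ge d$, let $\theta^*$ and $h^*$ be the solution and the value of
$$\min_\theta\ \max_{t=1,\dots,N}|r_\theta(z_t)|.$$
The minimax layer is the set $\{z:|r_{\theta^*}(z)|\le h^*\}$, and its *one-sided risks* are
$$V^+=\mathbb P\{z:r_{\theta^*}(z)>h^*\},\qquad V^-=\mathbb P\{z:r_{\theta^*}(z)<-h^*\}.$$
With probability 1, the solution is unique and exactly $d$ observations lie on the boundary [1]. We call them *contacts*, and denote by $J$ the number of those on the upper boundary.

### 2.1 The Gauss number

**Definition 1** *The Gauss number $\gamma$ of $f$ is the least $n$ for which there exist a probability density $\rho$ on $X$, with $f\rho$ integrable, nodes $\xi_i\in X$ and weights $w_i>0$ such that*
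$$\int_X f(x)\rho(x)\,dx=\sum_{i=1}^n w_if(\xi_i).$$
*We set $\kappa=q+1-\gamma$.*

The density $\rho$ is free, so $\gamma$ depends on the regressors only. Lemma 3 below shows that $1\le\gamma\le J\le\kappa$ with probability 1.

### 2.2 Notation

For $0<\epsilon<1$, the tail of $\mathrm{Beta}(k,N+1-k)$ is
$$B_k(\epsilon)=\sum_{i=0}^{k-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.$$
We write $\mathrm{Dir}(a,b,c)$ for the distribution on $\Delta=\{u,v\ge0,\ u+v\le1\}$ with density proportional to $u^{a-1}v^{b-1}(1-u-v)^{c-1}$.

On an interval, $f$ is a *Chebyshev system* if $f^T\theta$ has at most $q-1$ distinct zeros for every $\theta\ne0$.

## 3 The One-Sided Reliability of Minimax Layers

### 3.1 Two preliminary results

The Gauss number can be computed for the standard regressors.

**Proposition 1** *(i) For a Chebyshev system on an interval, $\gamma=\lceil q/2\rceil$.*

*(ii) For the polynomials of total degree at most $n$ in $p$ variables,*
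$$\gamma=\binom{p+\lfloor n/2\rfloor}{p}.$$

The second result concerns signed residuals. Put
$$G_t=\mathbb P\{z:r_{\theta^*}(z)>r_{\theta^*}(z_t)\},$$
and let $G_{(1)}\le\dots\le G_{(N)}$ be these numbers in increasing order. Suppose that the upper boundary of the layer is moved to the $k$-th largest residual, and the lower boundary to the $k'$-th smallest. The one-sided risks then become $G_{(k)}$ and $1-G_{(N+1-k')}$.

**Proposition 2** *If $k,k'\ge\kappa$ and $k+k'\le N$, then, for every admissible $\mathbb P$,*
$$\big(G_{(k)},\,1-G_{(N+1-k')}\big)\sim\mathrm{Dir}(k,k',N+1-k-k').$$

### 3.2 Sharp bounds for each side

**Theorem 1** *(i) Let $N\ge2\kappa$. For every admissible $\mathbb P$ and every $\epsilon\in(0,1)$,*
$$B_\gamma(\epsilon)\ \le\ \mathbb P^N\{V^+>\epsilon\}\ \le\ B_\kappa(\epsilon),\tag{1}$$
*and the same holds for $V^-$.*

*(ii) There is an admissible $\mathbb P_0$ such that, for every $N\ge q+1$, the distribution of $(V^+,V^-)$ coincides with $\mathrm{Dir}(\kappa,\gamma,N-q)$ on $\{u+v<1/d\}$. The total variation distance between the two is at most $B_d(1/d)$.*

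The number $B_d(1/d)$ decays exponentially in $N$. Under $\mathbb P_0$, up to this error, $V^+$ attains the upper bound in (1) and $V^-$ attains the lower bound. Changing the sign of $y$ exchanges their roles. Taking $\epsilon$ of order $1/N$ shows that $\kappa$ cannot be decreased and $\gamma$ cannot be increased in (1).

The table compares these parameters with the parameter $q+1$ that [1] provides for the upper bound.

| Regressors | $q+1$ | $\kappa$ | $\gamma$ |
|---|---|---|---|
| degree $2m-2$, one variable | $2m$ | $m$ | $m$ |
| degree $2m-1$, one variable | $2m+1$ | $m+1$ | $m$ |
| affine, $p$ variables | $p+2$ | $p+1$ | $1$ |
| degree 2, two variables | 7 | 4 | 3 |
| degree 4, two variables | 16 | 10 | 6 |

In one variable the parameter is essentially halved. For affine models in many variables, almost all of the risk can fall on one side.

### 3.3 When each side is universal

**Theorem 2** *The following statements are equivalent.*

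*(a) $\gamma=(q+1)/2$.*

*(b) For every $N\ge q+1$ and every admissible $\mathbb P$,*
$$(V^+,V^-)\sim\mathrm{Dir}\Big(\frac{q+1}2,\frac{q+1}2,N-q\Big).$$

*(c) For some $N\ge q+1$, the mean $\mathbf E[V^+]$ is the same for all admissible $\mathbb P$.*

Under (b), the share $V^+/V$ has distribution $\mathrm{Beta}(\gamma,\gamma)$ and is independent of $V$, however asymmetric the data are. The next theorem identifies the regressors concerned.

**Theorem 3** *Suppose that $X$ is connected and that $f$ is one-to-one and continuously differentiable. Then the statements of Theorem 2 hold if and only if $p=1$, $q$ is odd, and $f$ is a Chebyshev system on $X$.*

### 3.4 An example

The example in [1] has $N=250$ and $q=7$, with either polynomials of degree 6 or trigonometric polynomials of degree 3 on $(-1,1)$. It certifies $V\le10\%$ with confidence about $1-10^{-5}$.

Both families are Chebyshev systems of odd dimension. Hence each of $V^+$ and $V^-$ is exactly $\mathrm{Beta}(4,247)$, with mean $4/251$. Since $B_4(0.073)<10^{-5}$, the same layer satisfies $V^+\le7.3\%$ with confidence at least $1-10^{-5}$.

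Moreover, $\kappa=4$, and the four largest residuals all equal $h^*$. Proposition 2 therefore gives the exact joint law when the two boundaries are moved inward by any prescribed numbers of observations, as long as they do not meet.

## 4 Conclusions

The total risk of a minimax layer depends only on the number of regressors, while its division between the two sides is governed by their Gauss number. This number gives the best Beta bounds for each side and decides whether each side is universal. When $\gamma<\kappa$, we have not established (1) for the small sample sizes $q+1\le N<2\kappa$, and we do not claim that it is exactly attained at finite $N$.

## A Proofs

### A.1 Contacts

Consider $d$ points of $X$ such that any $q$ of the vectors $f(x_t)$ are linearly independent. They satisfy a relation $\sum c_tf(x_t)=0$ that is unique up to scale and has no zero coefficient. We call such a relation a *circuit*.

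By Conditions 1 and 2, with probability 1 every set $T$ of $d$ observations gives a circuit with $\sum c_ty_t\ne0$. Normalize it so that $\sum|c_t|=1$ and $h_T:=\sum c_ty_t>0$, and put $s_t=\operatorname{sign}c_t$. Then
$$\sum_{t\in T}|c_t|\,s_t\,r_\theta(z_t)=h_T\quad\text{for all }\theta.\tag{A.1}$$
Since $\sum c_t(y_t-s_th_T)=0$, the equations $r_\theta(z_t)=s_th_T$, $t\in T$, have a unique solution $\theta_T$. With probability 1, the residuals $r_{\theta_T}(z_t)$, $t\notin T$, are distinct and differ from $\pm h_T$. We discard the exceptional null sets.

**Lemma 1** *If $h\le h_T$ and $(\theta,h)\ne(\theta_T,h_T)$, then $s_tr_\theta(z_t)>h$ for some $t\in T$.*

*Proof.* Otherwise (A.1) forces $h=h_T$ and $s_tr_\theta(z_t)=h_T$ for all $t\in T$, so that $\theta=\theta_T$. □

We shall also use *labelled* samples. An observation labelled $+$ imposes $r_\theta(z_t)\le h$, one labelled $-$ imposes $-r_\theta(z_t)\le h$, and one labelled $\pm$ imposes both. A set $T$ of $d$ observations is a *reference* if each $t\in T$ imposes the constraint $s_tr_\theta(z_t)\le h$, and $(\theta_T,h_T)$ satisfies all the constraints of the sample.

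**Lemma 2** *A sample with at least $d$ labels $\pm$ has exactly one reference $T$, and $(\theta_T,h_T)$ is the unique feasible point with least $h$.*

*Proof.* By Lemma 1, applied to $d$ observations labelled $\pm$, the feasible values of $h$ are bounded below by a positive number. The linear program therefore has a minimizer $(\theta,h)$ with $h>0$, and no observation is active with both signs.

By optimality, $0$ is a convex combination of the vectors $sf(x_t)$ associated with the active constraints $sr_\theta(z_t)=h$. By Carathéodory's theorem, at most $d$ of them are needed, and by linear independence exactly $d$ are needed. These form a reference.

By Lemma 1, every reference gives the unique minimizer. Two different references would thus produce a residual $\pm h_T$ outside $T$, which has been excluded. □

When all the labels are $\pm$, the reference is the set of contacts, and $J$ is the number of positive coefficients of its circuit.

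Let $C$ be the convex cone generated by $f(X)$.

**Lemma 3** *The Gauss number equals both*

*(i) the least $n$ such that a positive combination of $n$ vectors $f(\xi_i)$ lies in $\operatorname{int}C$, and*

*(ii) the least number of negative coefficients in a circuit.*

Since $f_1\equiv1$, a circuit has coefficients of both signs, and its sign can be reversed. Hence $1\le\gamma\le J\le\kappa$.

*Proof.* Let $C_0$ be the convex set of all positive multiples of the vectors $\int f\rho$. If $\theta\neq0$ and $f^T\theta\ge0$ on $X$, then $\theta^T\int f\rho>0$ by Condition 2. Hence $C_0\subseteq\operatorname{int}C$. By continuity of $f$, the closure of $C_0$ contains $C$, so convexity gives $C_0=\operatorname{int}C$. This proves (i).

For a circuit,
$$\sum_{c_i<0}|c_i|f(x_i)=\tfrac12\sum_i|c_i|f(x_i).$$
The right side is a strictly positive combination of spanning vectors, so it lies in $\operatorname{int}C$. Thus there are at least $\gamma$ negative coefficients.

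Conversely, let $\sum_{i\le\gamma}w_if(\xi_i)\in\operatorname{int}C$. This vector is interior to the cone generated by finitely many vectors $f(x'_j)$, and it remains so if all the points are slightly moved. By Condition 2 we may therefore assume that the points $\xi_i,x'_j$ are distinct and that any $q$ of their vectors are independent.

We obtain a nonzero relation whose negative coefficients occur only at the $\xi_i$. If its support has more than $d$ points, there is a non-proportional relation on that support. Adding a suitable multiple of it removes a point without reversing any sign. Repeating this step gives a circuit with at most $\gamma$ negative coefficients. □

### A.2 Proof of Proposition 1

(i) The determinant of $[f(x_1)\cdots f(x_q)]$ has constant sign for $x_1<\dots<x_q$. By Cramer's rule, the signs in every circuit alternate. Lemma 3 gives $\gamma=\lfloor d/2\rfloor=\lceil q/2\rceil$.

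(ii) Let $k=\lfloor n/2\rfloor$. Given fewer than $\binom{p+k}p$ nodes, some nonzero polynomial of degree at most $k$ vanishes at all of them. Its square has a positive integral and zero quadrature. Hence $\gamma\ge\binom{p+k}p$.

For the converse we follow [14]. Give $t\in[-1,1]^p$ a density proportional to $W(t)=\prod_{i<j}(t_i-t_j)^2$, and let $e(t)$ be the vector of its elementary symmetric polynomials. The Jacobian of $e$ is nonzero almost everywhere, so $e(t)$ has a density, with compact support.

If $g$ has total degree at most $2k+1$, then $g(e(t))W(t)$ has degree at most $2(k+p)-1$ in each $t_i$. The product Gauss–Legendre rule with $k+p$ nodes per coordinate integrates it exactly. Nodes with a repeated coordinate have $W=0$, and nodes that differ by a permutation have the same image under $e$. This leaves a positive rule with $\binom{k+p}p$ nodes. An invertible affine map carries the density and the nodes into $X$. □

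### A.3 An identity for the pair of risks

For a sample of exactly $d$ observations, define measures on $\Delta$ by
$$\mu_j(A)=\mathbb P^d\{J=j,\ (V^+,V^-)\in A\},\qquad\gamma\le j\le\kappa.$$
Write $\eta=1-u-v$, $D_u=-\partial/\partial u$ and $D_v=-\partial/\partial v$.

A given $d$-set is the set of contacts of $N$ observations exactly when the other $N-d$ fall in its layer. Therefore
$$\mathbb P^N\{J=j,\ (V^+,V^-)\in A\}=\binom Nd\int_A\eta^{N-d}\,d\mu_j.\tag{A.2}$$
Given the contacts, the other observations are independent, with distribution $\mathbb P$ conditioned on the layer.

**Lemma 4** *Let $\varphi$ be a polynomial divisible by $\eta^d$, or a smooth function on $\mathbb R^2$ that vanishes near the line $\eta=0$. Then*
$$\sum_{j=\gamma}^{\kappa}\int_\Delta D_u^jD_v^{d-j}\varphi\ d\mu_j=d!\,\varphi(0,0).\tag{A.3}$$

*Proof.* Take $d$ observations labelled $\pm$, $a$ labelled $+$, and $b$ labelled $-$. Put $\lambda_t=\eta$, $1-u$ or $1-v$ according to the label. This is the probability that $z_t$ satisfies its constraints for a fixed layer with risks $(u,v)$. Let
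$$\varphi=\prod_t\lambda_t=\eta^d(1-u)^a(1-v)^b.$$

Consider disjoint index sets $T^+,T^-$ of sizes $j,d-j$, where no index in $T^+$ has label $-$ and no index in $T^-$ has label $+$. The $\binom dj$ placements of $j$ positive signs are equally likely, jointly with the risks. Hence $T=T^+\cup T^-$ is the reference, with these signs, with probability
$$\binom dj^{-1}\int\prod_{t\notin T}\lambda_t\,d\mu_j.$$
By Lemma 2, these probabilities sum to $1=\varphi(0,0)$. On the other hand, the product rule gives
$$D_u^jD_v^{d-j}\varphi=j!\,(d-j)!\sum_{(T^+,T^-)}\ \prod_{t\notin T}\lambda_t.$$
This proves (A.3) for these $\varphi$, which span the polynomials divisible by $\eta^d$.

In the smooth case, approximate $\varphi/\eta^d$ on $\Delta$ by polynomials, uniformly with its derivatives up to order $d$. □

### A.4 Proof of Proposition 2

On polynomials, define
$$I_u\chi(u,v)=\int_u^{1-v}\chi(s,v)\,ds,\qquad I_v\chi(u,v)=\int_v^{1-u}\chi(u,t)\,dt.$$
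These operators commute, and $D_uI_u=D_vI_v=\mathrm{id}$. Each maps a multiple of $\eta^n$ to a multiple of $\eta^{n+1}$. For $a,b\ge1$,
$$I_u^aI_v^b\chi(u,v)=\iint_{s\ge u,\ t\ge v,\ s+t\le1}\frac{(s-u)^{a-1}(t-v)^{b-1}}{(a-1)!\,(b-1)!}\,\chi(s,t)\,ds\,dt.$$

Condition on $J=j$ and $(V^+,V^-)=(u,v)$. Then $j$ of the $G_t$ equal $u$, and $d-j$ equal $1-v$. The distribution of $r_{\theta^*}(z)$ is continuous, so the remaining $N-d$ values are independent and uniform on $(u,1-v)$.

Put $a=k-j$ and $b=k'-(d-j)$. Both are nonnegative because $k,k'\ge\kappa$. Among the uniform values, $G_{(k)}$ is the $a$-th smallest and $G_{(N+1-k')}$ is the $b$-th largest, where rank $0$ means the corresponding endpoint.

Let $\psi$ be a polynomial, $M=N-k-k'$ and $\chi=\eta^M\psi$. By the density formula for uniform order statistics, which also covers $a=0$ or $b=0$, the conditional mean of $\psi(G_{(k)},1-G_{(N+1-k')})$ is
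$$\frac{(N-d)!}{M!}\ \eta^{-(N-d)}\ I_u^aI_v^b\chi(u,v).$$

The polynomial $\varphi=I_u^kI_v^{k'}\chi$ is divisible by $\eta^d$, since $k+k'\ge2\kappa\ge d$. It satisfies $D_u^jD_v^{d-j}\varphi=I_u^aI_v^b\chi$. By (A.2) and (A.3), the unconditional mean is therefore
$$\frac{N!}{M!\,d!}\sum_j\int D_u^jD_v^{d-j}\varphi\,d\mu_j=\frac{N!}{M!}\,\varphi(0,0).$$
This is the mean of $\psi$ under $\mathrm{Dir}(k,k',M+1)$. Polynomials determine a distribution on $\Delta$. □

### A.5 Proof of Theorem 1

*Preliminary results.* We use the following case of Alon's theorem [13].

> Let $Y_1,Y_2$ be disjoint sets, and let $a_1,a_2,b_1,b_2$ be positive integers. Suppose that the subsets $A_i,A'_i$ of $Y_1\cup Y_2$, $i=1,\dots,L$, satisfy $|A_i\cap Y_\nu|\le a_\nu$ and $|A'_i\cap Y_\nu|\le b_\nu$ for $\nu=1,2$. If $A_i\cap A'_i=\emptyset$ for all $i$, and $A_i\cap A'_j\ne\emptyset$ for all $i<j$, then $L\le\binom{a_1+b_1}{a_1}\binom{a_2+b_2}{a_2}$.

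**Lemma 5** *For $N\ge d$, $1\le\ell\le N-1$ and $0<\epsilon<1$,*
$$\mathbb P^N\{G_{(\ell)}<\epsilon<G_{(\ell+1)}\}\le\binom N\ell\epsilon^\ell(1-\epsilon)^{N-\ell}.$$

*Proof.* Draw $n$ observations, with $n$ large, and put $e=\lfloor\epsilon n\rfloor$. For an $N$-subset $S$ of the indices, let $(\theta_S,h_S)$ be its minimax solution and value. Call $S$ *good* if, for some $\tau\in(-h_S,h_S)$, the set
$$E_S=\{t\le n:r_{\theta_S}(z_t)>\tau\}$$
has exactly $e$ elements, exactly $\ell$ of which are in $S$.

For a good $S$, the set $E_S$ consists of the indices of the $e$ largest residuals, so it is determined by $\theta_S$. It contains every index with residual at least $h_S$, and none with residual at most $-h_S$.

Let $Y_1,Y_2$ be two copies of $\{1,\dots,n\}$. Define $A_S$ to consist of $S\cap E_S$ in $Y_1$ and $S\setminus E_S$ in $Y_2$. Define $A'_S$ to consist of $E_S\setminus S$ in $Y_1$ and the complement of $E_S\cup S$ in $Y_2$. Then $A_S\cap A'_S=\emptyset$.

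List the good sets by nonincreasing $h_S$, and let $S$ precede $R$. We check that $A_S\cap A'_R\ne\emptyset$.

- If $\theta_S=\theta_R$, then $E_S=E_R$, and any $t\in S\setminus R$ gives a common element.
- Otherwise, Lemma 1 gives a contact $t$ of $S$ with $s_tr_{\theta_R}(z_t)>h_R$. In particular $t\notin R$. If $s_t=1$, then $t\in E_S\cap E_R$, which gives a common element in $Y_1$. If $s_t=-1$, then $t\notin E_S\cup E_R$, which gives one in $Y_2$.

By Alon's theorem, there are at most $\binom e\ell\binom{n-e}{N-\ell}$ good sets. By exchangeability, $\{1,\dots,N\}$ is good with probability at most
$$\binom e\ell\binom{n-e}{N-\ell}\Big/\binom nN,$$
which tends to $\binom N\ell\epsilon^\ell(1-\epsilon)^{N-\ell}$ as $n\to\infty$.

Now suppose that $G_{(\ell)}<\epsilon<G_{(\ell+1)}$ for the first $N$ observations. Let $\tau_1>\tau_2$ be their $\ell$-th and $(\ell+1)$-th largest residuals. By the strong law of large numbers, for all large $n$, fewer than $e$ residuals are at least $\tau_1$ and more than $e$ exceed $\tau_2$. The residuals strictly between $\tau_2$ and $\tau_1$ are distinct. Hence $\{1,\dots,N\}$ is almost surely good for all large $n$, and Fatou's lemma concludes the proof. □

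**Lemma 6** *There are disjoint open balls $Q_1,\dots,Q_d\subset X\times\mathbb R$ with the following property. If the contacts of a layer lie in $\bigcup Q_i$, and the layer contains a point of every $Q_i$, then $J=\kappa$.*

*Proof.* By Lemma 3, there is a circuit at points $\xi_1,\dots,\xi_d$ whose signs $\sigma_i$ include exactly $\kappa$ positive ones. Let $Q_i$ have centre $(\xi_i,\sigma_i)$ and a small radius $\delta$. Let $T$ be the set of contacts of a layer as in the statement. Then $h_T=\sum c_ty_t\le1+\delta$.

If $(x'_i,y'_i)\in Q_i$ lies in the layer, then $\sigma_if(x'_i)^T\theta_T\ge-2\delta$. The origin is interior to the convex hull of the vectors $\sigma_if(\xi_i)$. These $d$ inequalities therefore imply that $\theta_T\to0$ as $\delta\to0$, uniformly in $T$. For small $\delta$, every contact in $Q_i$ thus has $s_t=\sigma_i$.

The relation $\sum|c_t|s_tf(x_t)=0$ now places the origin within $o(1)$ of the convex hull of those $\sigma_if(\xi_i)$ for which $Q_i$ contains a contact. Any $q$ of these vectors are linearly independent. Hence, for small $\delta$, every ball contains a contact. There is exactly one in each, and $J=\kappa$. □

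*Main derivations.* (i) Since $\gamma\le J\le\kappa$, we have $V^+=G_{(\gamma)}\le G_{(\kappa)}$. By Proposition 2 with $k=k'=\kappa$, the tail of $G_{(\kappa)}$ is $B_\kappa$. This proves the upper bound.

If $\epsilon$ is not an atom of any $G_{(i)}$, Lemma 5 gives
$$\mathbb P^N\{V^+\le\epsilon\}=\mathbb P^N\{G_{(\kappa)}<\epsilon\}+\sum_{\ell=\gamma}^{\kappa-1}\mathbb P^N\{G_{(\ell)}<\epsilon<G_{(\ell+1)}\}\le1-B_\gamma(\epsilon).$$
Right-continuity extends this to all $\epsilon$. Changing the sign of $y$ gives the bounds for $V^-$.

(ii) Let $\mathbb P_0$ be the uniform distribution on $\bigcup Q_i$, so that each ball has mass $1/d$. A layer with $V^++V^-<1/d$ meets every ball. By Lemma 6, the measures $\mu_j$, $j\ne\kappa$, vanish on $\{u+v<1/d\}$.

Let $\chi$ be smooth with compact support in the half-plane $\{u+v<1/d\}$, and put
$$\varphi(u,v)=\int_0^\infty\!\!\int_0^\infty\frac{a^{\kappa-1}b^{\gamma-1}}{(\kappa-1)!\,(\gamma-1)!}\,\chi(u+a,v+b)\,da\,db.$$
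Then $D_u^\kappa D_v^\gamma\varphi=\chi$, and $\varphi$ vanishes with all its derivatives on $\{u+v\ge1/d\}$. Lemma 4 reduces to $\int\chi\,d\mu_\kappa=d!\,\varphi(0,0)$. Thus, on $\Delta\cap\{u+v<1/d\}$, the measure $\mu_\kappa$ has density
$$\frac{d!\,u^{\kappa-1}v^{\gamma-1}}{(\kappa-1)!\,(\gamma-1)!}.$$
By (A.2), the distribution of $(V^+,V^-)$ agrees there with $\mathrm{Dir}(\kappa,\gamma,N-q)$. Both distributions give the complement the mass $B_d(1/d)$, which bounds their distance. □

### A.6 Proof of Theorem 2

Under (a), $J=\gamma=\kappa$, so $V^+=G_{(\kappa)}$ and $V^-=1-G_{(N+1-\kappa)}$. Proposition 2 gives (b). Clearly (b) implies (c).

Assume (c), and add an observation $z_{N+1}$. If it lies in the old layer, it is not a contact of the new one. If it lies outside, Lemma 1 shows that some new contact falls outside the old layer on its own side, and this contact can only be $z_{N+1}$. Hence $z_{N+1}$ is above the old layer exactly when it is an upper contact of the new one. By exchangeability,
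$$\mathbf E[V^+]=\frac{\mathbf E[J_{N+1}]}{N+1},$$
where $J_{N+1}$ refers to $N+1$ observations. So $\mathbf E[J_{N+1}]$ has the same value $K$ for all admissible $\mathbb P$.

Mix the uniform distributions on the balls $Q_i$ with arbitrary weights $\alpha_i$. Let $m_{\mathbf n}$ be the mean of $J_{N+1}$ when $n_i$ observations are drawn from $Q_i$, where $\mathbf n=(n_1,\dots,n_d)$. Then
$$\sum_{n_1+\dots+n_d=N+1}\frac{(N+1)!}{n_1!\cdots n_d!}\,(m_{\mathbf n}-K)\,\alpha_1^{n_1}\cdots\alpha_d^{n_d}=0$$
for all weights. A homogeneous polynomial that vanishes on the simplex is zero, so every $m_{\mathbf n}$ equals $K$.

Choose $\mathbf n$ with all $n_i\ge1$. Lemma 6 gives $K=\kappa$. Changing the sign of $y$ replaces $J_{N+1}$ by $d-J_{N+1}$, so also $K=\gamma$. This proves (a). □

### A.7 Proof of Theorem 3

The "if" part follows from Proposition 1(i). For the converse, suppose that $q=2\gamma-1$. Injectivity gives $q\ge2$, hence $\gamma\ge2$. By Lemma 3, every circuit has exactly $\gamma$ coefficients of each sign.

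**Lemma 7** *Let $L\subset\mathbb R^q$ be a subspace of codimension at least 2. Every nonempty open subset of $X$ contains a point at which $f$ and one of its partial derivatives are linearly independent modulo $L$.*

*Proof.* Let $\pi$ be the orthogonal projection onto $L^\perp$. By Condition 2, $\pi f$ has no zero on some ball in the given set. If the claim failed, $\pi f/|\pi f|$ would have zero derivative on this ball. Then $\pi f$ would stay in a line, and some nonzero combination of the regressors would vanish on the ball. □

*Step 1: $p=1$.* Suppose that $p\ge2$. The Jacobian of $f$ has rank at least 2 at some point $\xi_1$. Otherwise the constant rank theorem, applied where the rank is maximal, would contradict injectivity. Since $f_1\equiv1$, the vector $f(\xi_1)$ and the partial derivatives at $\xi_1$ span at least three dimensions.

By Lemma 7, we can choose $\xi_2,\dots,\xi_{\gamma-1}$ so that each point adds two more independent vectors of this kind. Together they span $3+2(\gamma-2)=q$ dimensions. The map
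$$(w,\xi)\mapsto\sum_{i=1}^{\gamma-1}w_if(\xi_i)$$
then has a surjective differential at these points, with all $w_i=1$. Its value there lies in $\operatorname{int}C$, which contradicts Lemma 3(i).

*Step 2: simple zeros.* Now $X$ is an interval. Suppose that $g=f^T\theta$, $\theta\ne0$, has $q$ distinct zeros. By Condition 2, we can enclose them in the interiors of disjoint intervals at whose endpoints $g\ne0$. For small $\delta>0$, each interval contains two points where $|g|=\delta$. Hence one of the functions $g\pm\delta$ has at least $q$ zeros. By Sard's theorem, we can choose $\delta$ so that these zeros are simple.

Since $f_1\equiv1$, we may thus assume that $g$ has $q$ simple zeros $t_1,\dots,t_q$. They extend to $C^1$ functions of $\theta$ on an open set $\Theta$ not containing $0$, with
$$\nabla t_i=-\frac{f(t_i)}{f'(t_i)^T\theta}.\tag{A.4}$$
The vectors $f(t_1),\dots,f(t_q)$ are orthogonal to $\theta$, so they are linearly dependent.

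*Step 3: for some $\theta\in\Theta$, any $q-1$ of these vectors are independent.* Suppose not. Then $\Theta$ is covered by finitely many relatively closed sets, on each of which a fixed proper subfamily is dependent. Choose a minimal subfamily whose set has nonempty interior.

After relabelling and shrinking $\Theta$, the family $f(t_1),\dots,f(t_s)$ is dependent throughout $\Theta$, and all its proper subfamilies are independent. Here $s\le q-1$. Also $s\ge3$, because $f$ is one-to-one and $f_1\equiv1$. We have
$$\sum_{i=1}^sc_i(\theta)f(t_i(\theta))=0\tag{A.5}$$
with nonvanishing $C^1$ coefficients.

By (A.4), the map $\theta\mapsto(t_1,\dots,t_{s-1})$ is a submersion, so its image contains an open box. Fix $t_3,\dots,t_{s-1}$ in the box, and apply Lemma 7 to choose $t_1$ and then $t_2$. This gives a $\theta\in\Theta$ at which the $s+1\le q$ vectors
$$f(t_1),\dots,f(t_{s-1}),\ f'(t_1),\ f'(t_2)$$
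are independent.

Differentiate (A.5) in a direction orthogonal to $f(t_3),\dots,f(t_s)$ but not to $f(t_1)$. By (A.4), $\dot t_3=\dots=\dot t_s=0$ and $\dot t_1\ne0$. Therefore
$$c_1\dot t_1f'(t_1)+c_2\dot t_2f'(t_2)\in\operatorname{span}\{f(t_1),\dots,f(t_{s-1})\},$$
a contradiction.

*Step 4: an unbalanced circuit.* Take $\theta$ as in Step 3, put $g=f^T\theta$, and choose $x_0$ with $g(x_0)\ne0$. The vectors $f(x_0),f(t_2),\dots,f(t_q)$ form a basis, so we can write
$$f(\tau)=b_0(\tau)f(x_0)+\sum_{i=2}^qb_i(\tau)f(t_i).$$
By Step 3, $b_i(t_1)\ne0$ for $i\ge2$. The remaining coefficient is $b_0(\tau)=g(\tau)/g(x_0)$, which changes sign at the simple zero $t_1$.

Taking $\tau$ just to the left and just to the right of $t_1$ gives two circuits whose signs differ in exactly one position. They cannot both have $\gamma$ coefficients of each sign. This contradiction shows that $f$ is a Chebyshev system. □
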